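# A Short Regret Proof for Loss Functions with Memory, with an Application to Statistical Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anava, Hazan and Mannor state that online gradient descent has regret at most $2GD\sqrt{mT}$ against losses with memory $m$. We analyze their algorithm with three inequalities, by measuring a window of decisions in the maximum norm. Their statement cannot be proved in full: with its Euclidean gradient bound $G$, it is true for $m\le 2$ and false for every $m\ge 3$. Our argument proves it for $m\le2$ and gives the optimal Euclidean rate $O(mGD\sqrt T)$ in general. It also gives the stated bound for all $m$ when $G$ bounds the sum of the norms of the partial gradients. As an application, we prove their guarantee for mean reverting portfolios without its inductive lemma.

## 1 Introduction

In online learning with memory, the loss of each round depends on the player's last $m$ decisions. The main theorem of [AHM13, Theorem 2.1] concerns gradient descent in this model, run for $T$ rounds on a set of diameter $D$. With the learning rate used in its proof, the theorem reads as follows.

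> **(S)** If $\|\nabla f_t\|\le G$ and $f_t(x,\dots,x)$ is convex in $x$ for all $t$, then gradient descent with $\eta=D/(G\sqrt{mT})$ has regret at most $2GD\sqrt{mT}$.

We begin with a short proof of a general regret bound (Theorem 2.1), which yields (S) for $m\le2$. No proof can go further, since we give a counterexample for each $m\ge3$. There are two natural repairs: keep the bound and change the norm, or keep the norm and change the bound. Both follow from Theorem 2.1 by substitution.

We then turn to the financial application, [AHM13, Theorem 3.1]. Its original proof tracks a matrix error by induction. We replace the induction with the mean of a geometric random variable.

### 1.1 Related work

Losses with memory were introduced in [MOSW02], and the squared-distance analysis of online gradient descent is due to [Zin03]. The idea we rely on, that slowly moving iterates make memory cheap, comes from [AHM13]. A similar idea is used for delayed gradients in [LSZ09].

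The revised paper [AHM15] replaces $\sqrt m$ by $m^{3/4}$, with a constant that also bounds the gradient of $f_t(x,\dots,x)$. The shortest correct analyses we know are [ABH+19, Theorem 4.6] and [ZYWZ21, Theorem 20]. Kumar, Dean and Kleinberg [KDK23] treat $\ell_p$ norms on histories, and our norm is the limiting case $p=\infty$. They also prove that, on a fixed interval, losses with Euclidean Lipschitz constant $G$ can force regret $\Omega(mG\sqrt T)$ on any algorithm. Their work therefore already rules out (S) for large $m$. Our counterexample finds the exact threshold. For $m=1$, the exact regret of constant learning rates is studied in [Min27].

The earlier upper bounds are proved in two stages. They invoke a regret theorem for memoryless losses, and then aggregate the displacements of all the decisions in the window. The aggregation is a sum of squared sums in [AHM15], a coordinate-by-coordinate sum in [ABH+19], and an "effective memory capacity" in [KDK23]. In the maximum norm there is nothing to aggregate. Memory only changes the coefficient $\frac12$ in the usual one-step inequality to $m-\frac12$, and this coefficient is exact. The earlier proofs are already short, so this is a simplification of their method rather than a different principle. The resulting proof cites no regret theorem, and it covers the Euclidean and coordinate-wise hypotheses together.

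## 2 Online learning with memory

Let $\mathcal K$ be a closed convex subset of a Euclidean space, and let $T\ge m$. In round $t$ the player picks $x_t\in\mathcal K$, and a differentiable loss $f_t:\mathcal K^m\to\mathbb R$ is revealed. Write $g_t(x)=f_t(x,\dots,x)$. The regret is

$$R_T=\sum_{t=m}^T f_t(x_{t-m+1},\dots,x_t)-\min_{u\in\mathcal K}\sum_{t=m}^T g_t(u).$$

We work under three assumptions.

1. The diameter of $\mathcal K$ is at most $D$.
2. On $\mathcal K^m$ we have $\sum_{i=1}^m\|\nabla_i f_t\|\le M$, where $\nabla_i$ is the gradient in the $i$-th argument.
3. Each $g_t$ is convex.

Assumptions 1 and 3 are those of [AHM13]. Their hypothesis $\|\nabla f_t\|\le G$ gives Assumption 2 with $M=\sqrt m\,G$, by Cauchy–Schwarz.

By the mean value theorem, Assumption 2 implies

$$|f_t(z_1,\dots,z_m)-f_t(z_1',\dots,z_m')|\le M\max_i\|z_i-z_i'\|. \tag{1}$$

Let $L\le M$ be a bound on $\|\nabla g_t\|$. Since $\nabla g_t=\sum_i\nabla_if_t$, one may always take $L=M$.

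### 2.1 Algorithm and analysis

**Algorithm 1** (gradient descent with memory, [AHM13])

1. Fix $\eta>0$ and any $x_1\in\mathcal K$.
2. For $t=1,\dots,T$: play $x_t$, observe $f_t$, and let $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta\nabla g_t(x_t))$.

The map $\Pi_{\mathcal K}$ is the nearest-point projection. It does not increase the distance to any point of $\mathcal K$.

**Theorem 2.1.** *For every $\eta>0$, Algorithm 1 satisfies*

$$R_T\le\frac{D^2}{2\eta}+\Big(m-\frac12\Big)\eta LMT.$$

**Proof.** Fix $u\in\mathcal K$ and $t\ge m$, and put $v=\nabla g_t(x_t)$. Each step has length at most $\eta L$, so $x_{t-m+1},\dots,x_t$ all lie within $(m-1)\eta L$ of $x_t$. Hence

$$
\begin{aligned}
f_t(x_{t-m+1},\dots,x_t)-g_t(u)
&\le g_t(x_t)-g_t(u)+(m-1)\eta LM\\
&\le \langle v,x_t-u\rangle+(m-1)\eta LM\\
&\le \frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta}+\Big(m-\frac12\Big)\eta LM.
\end{aligned}
$$

The first line is (1) and the second is convexity. The third expands $\|x_{t+1}-u\|^2\le\|x_t-u-\eta v\|^2$ and uses $\|v\|^2\le LM$. Summed over $t=m,\dots,T$, the fractions telescope to at most $D^2/(2\eta)$. ∎

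**Corollary 2.2.**

*(a) If $\|\nabla f_t\|\le G$ and $\eta=D/(G\sqrt{mT})$, then $R_T\le m\cdot GD\sqrt{mT}$. In particular, (S) holds for $m\le2$.*

*(b) If $\sum_i\|\nabla_if_t\|\le G$, the same $\eta$ gives $R_T\le\frac32GD\sqrt{mT}$ for every $m$.*

*(c) The choice $\eta=D/\sqrt{(2m-1)LMT}$ gives $R_T\le D\sqrt{(2m-1)LMT}$.*

**Proof.** Substitute in Theorem 2.1, with $L=M=\sqrt m\,G$ for (a) and $L=M=G$ for (b). ∎

Part (c) recovers the known rates.

| Hypothesis | $M$ | Bound on $R_T$ | Rate due to |
|---|---|---|---|
| $\lVert\nabla f_t\rVert\le G$ | $\sqrt m\,G$ | $mGD\sqrt{2T}$ | [ZYWZ21, KDK23] |
| $\lVert\nabla f_t\rVert\le G$ and $L=G$ | $\sqrt m\,G$ | $m^{3/4}GD\sqrt{2T}$ | [AHM15] |
| $\lVert\nabla_i f_t\rVert\le G$ for each $i$ | $mG$ | $mD\sqrt{2GLT}$ | [ABH+19] |

The first row is optimal up to a constant factor, by the lower bound of [KDK23].

### 2.2 Tightness

The argument in [AHM13] has two faulty steps. It uses $\|\nabla g_t\|\le G$, although the hypothesis gives only $\sqrt m\,G$. It also bounds the squared norm of a sum of $j$ steps by the sum of their squared norms, which omits a factor $j$. The following example shows that the statement itself fails. It plays no part in the upper bounds.

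**Theorem 2.3.** *Fix $m$, $c>0$, and reals $a_0,\dots,a_{m-1}$ with $s=\sum_ja_j>0$. Let $\mathcal K=[0,1]$, $x_1=0$ and $\eta=c/\sqrt T$. For all large $T$ there are signs $\sigma_1,\dots,\sigma_T$ such that, on the linear losses*

$$f_t(x_{t-m+1},\dots,x_t)=-\sigma_t\sum_{j=0}^{m-1}a_jx_{t-j},$$

*Algorithm 1 has*

$$R_T\ge\frac1{2\eta}+\eta Ts\sum_{j=0}^{m-1}\Big(j+\frac12\Big)a_j-O(1).$$

*The implied constant does not depend on $T$.*

**Proof.** Put $\delta=\eta s$. Let $N$ be the largest integer at most $1/\delta$ with the same parity as $T$, so that $N=\Theta(\sqrt T)$. Write $(T-N)/2=qN+r$ with $0\le r<N$. Choose the signs in this order:

- $q$ repetitions of $N$ pluses followed by $N$ minuses;
- $r$ pluses followed by $r$ minuses;
- $N$ pluses.

The walk $x_{t+1}=x_t+\delta\sigma_t$ stays in $[0,N\delta]\subseteq\mathcal K$. Since $\nabla g_t=-\sigma_ts$, this walk is the trajectory of the algorithm. It turns $O(\sqrt T)$ times and ends within $2\delta$ of $1$.

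For $t\ge m$, comparison with $u=1$ gives the identity

$$
\begin{aligned}
f_t(x_{t-m+1},\dots,x_t)-g_t(1)
&=s\sigma_t(1-x_t)+\sum_ja_j\sigma_t(x_t-x_{t-j})\\
&=\frac{(1-x_t)^2-(1-x_{t+1})^2}{2\eta}+\frac{s\delta}2+\sum_ja_j\sigma_t(x_t-x_{t-j}).
\end{aligned}
$$

Sum over $t=m,\dots,T$. The first term telescopes to $1/(2\eta)-O(1)$, because $x_m\le m\delta$ and $1-x_{T+1}\le2\delta$. The second contributes $Ts\delta/2-O(1)$.

The third equals $\delta\sum_jja_j$ whenever $\sigma_{t-m+1}=\dots=\sigma_t$. Only $O(\sqrt T)$ rounds violate this condition, and each causes an error $O(\delta)$. So the third term contributes $T\delta\sum_jja_j+O(1)$. Adding the three contributions proves the claim. ∎

For $a=(0,\dots,0,1)$ we have $D=L=M=1$, and the lower bound matches Theorem 2.1 up to an additive constant. Thus the coefficient $m-\frac12$ cannot be reduced.

**Corollary 2.4.** *Statement (S) is false for every $m\ge3$. For $m\ge14$ it is false even under the extra hypothesis $\|\nabla g_t\|\le G$.*

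**Proof.** Take $c=1/\sqrt m$ and a unit vector $a$. The hypotheses of (S) hold with $G=D=1$, and Theorem 2.3 gives

$$\liminf_{T\to\infty}\frac{R_T}{\sqrt{mT}}\ge\rho:=\frac12+\frac sm\sum_j\Big(j+\frac12\Big)a_j.$$

For $m=3$, the vector $a=(\frac13,\frac23,\frac23)$ gives $\rho=\frac{56}{27}>2$. For $m\ge4$, the choice $a_j=1/\sqrt m$ gives $\rho=\frac{m+1}2>2$.

For the second claim, take

$$a_j=\frac1m+\frac1m\sqrt{\frac{12}{m+1}}\,\Big(j-\frac{m-1}2\Big).$$

Then $|\nabla g_t|=s=1$. The identity $\sum_j(j-\frac{m-1}2)^2=\frac{m(m^2-1)}{12}$ gives $\|a\|=1$ and $\rho=1+\frac{m-1}m\sqrt{\frac{m+1}{12}}$. This exceeds $2$ for $m\ge14$. ∎

## 3 Application to finance

The portfolio algorithm of [AHM13] runs gradient descent on matrices and occasionally samples a vector from the current matrix. Our analysis rests on one observation: the vector in use is an unbiased sample from an earlier iterate, and the age of that iterate has a geometric tail.

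### 3.1 Problem definition

Fix price vectors $y_1,\dots,y_T\in\mathbb R^n$ in advance, and fix $\lambda>0$. Decisions and comparators are unit vectors, and the loss is

$$f_t(x_{t-m+1},\dots,x_t)=\Big(\sum_{i=0}^{m-1}x_{t-i}^\top y_{t-i}\Big)^2-\lambda\sum_{i=0}^{m-1}(x_{t-i}^\top y_{t-i})^2.$$

For $t\ge m$ define

$$C_t=\sum_{i,j=0}^{m-1}y_{t-i}y_{t-j}^\top-\lambda\sum_{i=0}^{m-1}y_{t-i}y_{t-i}^\top,$$

and put $C_t=0$ for $t<m$. The linear function $h_t(X)=\operatorname{Tr}(C_tX)$ satisfies $g_t(x)=h_t(xx^\top)$ for $t\ge m$.

### 3.2 Parameter setting

1. $\mathcal K$ is the set of positive semidefinite matrices of trace one, with the Frobenius norm. Its diameter is at most $D=\sqrt2$.
2. $G$ is a constant such that each $f_t$ is $G$-Lipschitz in the Euclidean norm on $m$-tuples of unit vectors, and $\|C_t\|_F\le G$.

Both properties of $G$ are listed and used in [AHM13], where they are presented as consequences of $\|\nabla f_t\|\le G$. We assume them explicitly, because the second does not follow. For example, if all $y_t$ equal one unit vector, $\lambda=1$ and $m\ge5$, then $\|\nabla f_t\|\le2\sqrt m\,(m-1)<m(m-1)=\|C_t\|_F$.

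### 3.3 Algorithm and analysis

To *draw from* $X\in\mathcal K$ means to pick a vector from an orthonormal eigenbasis of $X$, with probability equal to its eigenvalue. The result $x$ satisfies $\mathbb E[xx^\top]=X$.

**Algorithm 2** (online statistical arbitrage, [AHM13])

1. Fix $\eta>0$ and $p\in(0,1]$. Let $X_0=I/n$ and draw $x_0$ from $X_0$.
2. For $t=1,\dots,T$:
   - Let $X_t=\Pi_{\mathcal K}(X_{t-1}-\eta C_{t-1})$.
   - Independently with probability $p$, draw $x_t$ from $X_t$. Otherwise keep $x_t=x_{t-1}$.
   - Play $x_t$.

**Theorem 3.1.** *Algorithm 2 satisfies*

$$\mathbb E[R_T]\le\frac{D^2}{2\eta}+\frac{\eta G^2T}p+2m^{3/2}pGT. \tag{2}$$

*In particular, the parameters $p=1/(m\sqrt T)$ and $\eta=D/(\sqrt m\,GT^{3/4})$ of [AHM13] give their bound $\mathbb E[R_T]\le3\sqrt m\,GDT^{3/4}$.*

**Proof.** Fix $t\ge m$, and let $\tau\le t$ be the time of the latest draw. Then $\mathbb E[t-\tau]\le\sum_{k\ge1}(1-p)^k=1/p-1$. The matrices are deterministic and move by at most $\eta G$ per round, so

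$$\mathbb E[g_t(x_t)]=\mathbb E[h_t(X_\tau)]\le h_t(X_t)+(1/p-1)\eta G^2.$$

The window $(x_{t-m+1},\dots,x_t)$ differs from $(x_t,\dots,x_t)$ with probability at most $mp$, and their distance never exceeds $2\sqrt m$. Hence

$$\mathbb E[f_t(x_{t-m+1},\dots,x_t)]\le\mathbb E[g_t(x_t)]+2m^{3/2}pG.$$

Apply Theorem 2.1, with memory one and $L=M=G$, to $h_m,\dots,h_T$. For every unit vector $u$ it gives

$$\sum_{t=m}^T\big(h_t(X_t)-g_t(u)\big)\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2.$$

Adding these estimates proves (2). With the stated parameters, the right side of (2) is

$$\tfrac32\sqrt m\,GDT^{3/4}+\sqrt2\,\sqrt m\,GDT^{1/2},$$

and $\frac32+\sqrt2<3$. ∎

The pseudocode in [AHM13] has $C_t$ in place of $C_{t-1}$, so it uses the current loss before playing. The proof covers that indexing too. In that case Theorem 2.1 applies to the iterates $X_{t-1}$. Moreover $h_t(X_t)\le h_t(X_{t-1})$, because $X_t$ minimizes $2\eta h_t(X)+\|X-X_{t-1}\|_F^2$ over $\mathcal K$.

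Taking $p=1/(mT^{1/3})$ and $\eta=1/(\sqrt m\,GT^{2/3})$ in (2) improves the bound to $4\sqrt m\,GT^{2/3}$. This is the exponent obtained by mini-batching [ADT12]. The revised paper [AHM15] obtains $\tilde O(\sqrt T)$ with a different, more involved algorithm.

## 4 Conclusion

In the maximum norm, memory adds a single term to the one-step analysis of gradient descent. The resulting bound proves the main theorem of [AHM13] for exactly those $m$ for which it is true, and gives both of its natural corrections for all $m$. The coefficient $m-\frac12$ is sharp for gradient descent. We have not determined the best leading constant over all algorithms.
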